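# The Memory Needed to Self-Organize Random Regular Graphs by Rules of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yazıcıoğlu, Egerstedt, and Shamma gave a graph grammar that turns a connected network of average degree $k>2$ into a random $m$-regular graph with $m\in[k,k+2]$. Their agents keep one bit forever, and their link randomization rule is always enabled. We determine how far the memory and the window for $m$ can be reduced, when each rule involves at most $s$ anonymous agents and the guarantee must hold almost surely on all large networks. If randomization is always enabled and the limit is a uniformly random regular graph, then permanent memory is necessary. Without it, a window varying continuously with $k$ can be guaranteed only if it contains one fixed degree for every $k$. If randomization may be suspended, then the narrowest window around $k$ for memoryless agents has width $2+2/s+O(s^{-2})$ on networks of odd order and $1+2/s+O(s^{-2})$ on those of even order. In that setting, one temporary bit yields the smallest feasible $m\ge k$. The constructions pass through graphs of high maximum degree, and we make no claim about their speed.

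## I. Introduction

Random regular graphs of degree at least three are sparse and, with high probability, well connected. This makes them attractive interaction graphs for multi-agent networks. Agents that reorganize their links into such a graph should also keep roughly the number of links they started with. Since no agent knows that number, the choice of the final degree is a global decision that must be made by local operations.

Yazıcıoğlu, Egerstedt, and Shamma [1] solved this problem with a grammar, $\Phi^*$, whose rules involve at most four agents. From average degree $k>2$, it almost surely produces a random $m$-regular graph with $k\le m\le k+2$. Their earlier grammars handle only integer $k$ and use no memory. To handle every $k$, they give each agent a binary flag. The flags are never erased, because their sum records the number of added edges.

In this paper, we ask whether the flags are needed and whether the window can be narrowed. The answer depends on whether the link randomization rule, known as the *flip*, is always enabled, as it is in $\Phi^*$.

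Let $\rho=2$ if the number of agents $n$ is odd, and $\rho=1$ if it is even. The degree of a regular graph is a multiple of $\rho$, so no window around $k$ can be narrower than $\rho$. The table gives the optimal width for grammars with rules of bounded size that almost surely form a uniformly random regular graph on all large networks.

| Memory of the agents | Flip always enabled | Flip may be suspended |
|---|---|---|
| None | no finite width | $\rho+2/s+O(s^{-2})$ for rules on $s$ agents |
| Finite, erased in the end | no finite width | $\rho$, with one bit |
| Finite, kept forever | $2$, with one bit [1] | $\rho$ |

For even $n$, the lower bound in the bottom left entry assumes that a regular graph keeps its degree, as it does under $\Phi^*$.

The two infinite entries come from a stronger statement. Unless the final degrees are already unbounded, networks made almost entirely of copies of one prescribed graph, or almost entirely of copies of another, can end in the same state. Hence such a grammar can promise no more than one that ignores its input.

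The rest of the paper is arranged as follows. Section II discusses earlier work, and Section III fixes the model. Section IV formulates the problem and proves the lower bounds. Section V constructs and analyzes the memoryless grammar. Section VI concludes.

## II. Related Work

The flip is due to Mahlmann and Schindelhauer [2]. Later work concerns how quickly it mixes or produces an expander (e.g., [3], [4]). There the degree is fixed from the start. Our Lemma 4.3 moves a node along a path by flips, an idea used in [3] to simulate nonlocal switches. We are not aware of an earlier memory lower bound for the problem of [1], or of a memoryless solution with a window of finite width.

Impossibility proofs for anonymous networks often replay an execution in a covering graph. This method goes back to Angluin [5] and was applied to graph grammars in [6]. It does not apply directly here, since a rule can detect a short cycle that the cover unrolls. We show instead that flips make reachability additive, as it is in population protocols [7]. We then amplify small losses of information.

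The closest positive result is that of Michail and Spirakis [8]. In a related model, they show that identical finite-state agents that detect small degrees and common neighbors can rebuild a connected network, count it, and terminate. We borrow their strategy of reshaping the network until a global property can be verified locally. Storing data in the configuration of memoryless agents is also known from mobile robots [9]. The protocols of [8] rely on correctly initialized states. Our agents have no states, and the initial graph may contain many structures that look like counters holding false values. These structures account for the term $2/s$.

## III. Preliminaries

All graphs are finite and simple. A *configuration* is a connected graph in which each node $i$ has a state $w_i$ from a finite set $\Sigma$ containing a *blank* state. The label of $i$ is $(d_i,w_i)$, where $d_i$ is its degree. A *leaf* is a node of degree one.

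A *rule* is a pair $(g_l,g_r)$ of connected graphs on the same nodes, with labels on $g_l$ and states on $g_r$. It is applicable at a node set $U$ if the labeled induced subgraph $G[U]$ is isomorphic to $g_l$. It then replaces the edges and states inside $U$ by those of $g_r$. A *grammar of size $s$* is any set of rules with at most $s$ nodes each. The set may be infinite, so rules may depend on degrees in any way. Every grammar below has some finite size. A grammar is *memoryless* if $|\Sigma|=1$.

We write $G\to H$ if a possibly empty sequence of applications turns $G$ into $H$. Concurrent applications at disjoint sets, as in [1], can be performed one after another. We call $H$ an *outcome* of $G$ if $G\to H$, and $H\to H'$ implies $H'\to H$.

An *implementation* is a Markov chain that moves by applications and gives each single application a positive probability or rate. It almost surely ends among the outcomes, and it reaches each outcome with positive probability. If $G\to G'$, then every outcome of $G'$ is an outcome of $G$.

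We use three operations, none of which changes any state.

- A *flip* takes a path $h,i,j,f$ with $hj$ and $if$ absent, and replaces $hi,jf$ by $hj,if$. The flip on $h,j,i,f$ undoes it.
- A *balancing move* takes a path $j,i,h$ with $d_i>d_j$ and $jh$ absent, and replaces $ih$ by $jh$.
- A *shuffle* takes a connected set of at most five nodes that contains two nodes of different degrees and at least two non-leaves. It replaces the induced subgraph by any connected graph on that set with equally many edges.

We rely on two published facts.

**Fact 1** [1, Theorem 4.1]. Balancing moves can turn any connected graph of integer average degree into a regular graph.

**Fact 2** [2]. For $m\ge3$, any two connected $m$-regular graphs on the same node set are related by flips.

**Lemma 3.1.** *Let $G$ be a connected non-regular graph of order $n$ and maximum degree $\Delta<n-1$. Some shuffle turns $G$ into a non-regular graph with a node of degree $\Delta+1$.*

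*Proof.* Some node $u$ of degree $\Delta$ has a neighbor $j$ of smaller degree. Since $\Delta<n-1$, there is a path $u,i,h$ with $uh$ absent. Replacing $ih$ by $uh$ is a shuffle on $\{u,i,h,j\}$, as $u$ and $i$ are not leaves. The average degree stays below $\Delta$, so the result is not regular. ∎

Repeated shuffles therefore produce a *hub*, that is, a node adjacent to all others.

## IV. Limits on the Formation of Random Regular Graphs

### A. Problem Formulation

An *input* is a configuration with blank states and average degree $k>2$. A statement holds for *large* inputs if, for every $K$, it holds for all inputs with $k\le K$ and $n\ge n_0(K)$.

A grammar is *regularizing* if every outcome of a large input is regular of some degree $m\ge3$. It *guarantees the window* $[\alpha(k),\beta(k)]$ if, in addition, $m$ always lies in that interval. It has *width $W$* on orders of a given parity if, on those orders, it guarantees $[k+\alpha,k+\alpha+W]$ for some constant $\alpha$. The grammar $\Phi^*$ has size $4$ and width $2$.

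### B. Memoryless Grammars

Without memory, an intermediate graph of average degree above two is itself an input. This alone rules out width $2$ on odd orders, whatever the limiting distribution.

**Theorem 4.1.** *If a memoryless grammar of size $s$ has width $W$ on orders of a given parity, then $W\ge\rho+2/s$.*

*Proof.* A large input of non-integer average degree must change its number of edges. So some rule $r=(g_l,g_r)$ changes that number by $e\ne0$ and is applicable at a proper subset of a connected graph. For each node $v$ of $g_l$, let $x_v\ge0$ be its degree label minus its degree inside $g_l$. Some $x_v$ is positive.

Fix $\eta\in(0,1)$ and a large $n$ of the given parity. Take $q=\lfloor(1-\eta)n/s\rfloor$ disjoint copies of $g_l$. Arrange the remaining nodes, at least $\eta n$ of them, in a cycle. Join each copy of $v$ to $x_v$ nodes of the cycle. For $1\le j\le\rho n/2$, obtain $G_j$ by adding $j$ chords to the cycle. Obtain $G_j'$ from $G_j$ by applying $r$ to all $q$ copies.

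Both graphs are connected and have more than $n$ edges, so they are inputs. Their average degrees, $k_j$ and $k_j+2eq/n$, are bounded independently of $n$. Let $m_j$ be the degree of an outcome of $G'_j$. This is also an outcome of $G_j$, so
$$m_j-k_j\in[\alpha,\alpha+W]\cap[\alpha+2eq/n,\ \alpha+W+2eq/n].$$
This interval does not depend on $j$, and its length is at most $W-2q/n$.

Each $m_j-k_j$ is a multiple of $2/n$. These $\rho n/2$ numbers are distinct modulo $\rho$, because $\rho$ divides $m_j$ and $k_{j+1}=k_j+2/n$. Hence $W-2q/n\ge\rho-2/n$. Let $n\to\infty$ and then $\eta\to0$. ∎

For the window of [1], the failure is not confined to unlikely executions. In a *clocked implementation*, each possible application fires at a positive exponential rate that depends only on its rule.

**Theorem 4.2.** *Let $p>1/2$. No clocked implementation of a memoryless grammar settles in regular graphs of a degree in $[k,k+2]$ with probability at least $p$ on all large inputs.*

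*Proof.* Suppose one does. A rule $r$ as above still exists. Use the same construction with $\eta=1/2$ and $n$ odd, spreading the attachments and chords evenly around the cycle. For a sufficiently large fixed integer $\kappa$, this gives inputs $G_n^-$ and $G_n^+$ of bounded maximum degree. They have $\kappa n-1$ and $\kappa n+1$ edges and differ by two chords.

Let $h(G)$ be the probability of settling at a degree above $2\kappa$. Since $n$ is odd, $h\le1-p$ on large inputs with fewer than $\kappa n$ edges. On those with more, $h\ge p$.

Only finitely many rules apply to graphs of bounded degree. Thus the total rate in $G_n^\pm$ is $\Theta(n)$, and the applications of $r$ contribute $\Omega(n)$. Changing $O(1)$ edges affects only $O(1)$ applications. Consequently, along a subsequence of $n$, there is a finitely supported law $\mu$ with $\mu(0)<1$ that has the following property. For every fixed $T$, the first $T$ increments of the edge count, from either input, converge in law to independent samples of $\mu$.

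A random walk with steps $\mu$ is almost surely unbounded above or almost surely unbounded below. In the first case, the chain from $G_n^-$ exceeds $\kappa n$ edges within $T$ steps with probability arbitrarily close to one, for large $T$ and $n$. The Markov property gives $1-p\ge p$, a contradiction. In the second case, apply the same argument to $G_n^+$ and $1-h$. ∎

### C. Splicing Networks

A grammar *always randomizes* if it permits every flip, regardless of degrees and states. We show that an execution of such a grammar can be replayed inside a larger network.

Let $G$ and $H$ be disjoint configurations. Let $uv$ be an edge of $G$, and let $ab$ be an edge on a cycle of $H$. A *splice of $H$ into $G$ at $uv$* deletes $uv$ and $ab$, and adds either $ua,vb$ or $ub,va$. The result is connected, and all labels are preserved.

**Lemma 4.3.** *(i) With $ab$ fixed, flips turn a splice at any edge of $G$ into some splice at any other edge of $G$.*

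*(ii) If $G$ and $H$ have average degree above two, then all splices of either one into the other are related by flips.*

*Proof.* By symmetry, suppose the added edges are $ua$ and $vb$. Let $z\ne u$ be a neighbor of $v$ in $G$. Take a path $b=b_0,\dots,b_t=a$ in $H-ab$, and put $b_{-1}=z$ and $b_{t+1}=u$. For $i=0,\dots,t$, flip the path
$$b_{i-1},\ v,\ b_i,\ b_{i+1}.$$
Each flip is valid. The edge $b_{i-1}b_i$ is absent initially if $i=0$, and is removed by the preceding flip if $i>0$. The edge $vb_{i+1}$ is absent because the current neighbors of $v$ in $V(H)\cup\{u\}$ are among $b_{i-1}$ and $b_i$.

The result is the splice at $vz$ with added edges $va$ and $zb$. Since $G$ is connected, (i) follows.

Each such transfer changes which of $a,b$ is adjacent to $v$. If $d_v\ge3$, three transfers around $v$ return to the original edge with $a$ and $b$ exchanged. Under the assumption of (ii), both graphs have a cycle and a node of degree at least three. So all splices with a fixed $ab$ are related, and likewise with the roles of $G$ and $H$ exchanged. Finally, a splice that uses a cycle edge of each graph is a splice in both directions. This proves (ii). ∎

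Call a configuration *summable* if it has more than $s$ nodes and average degree above two. For summable $G$ and $H$, write $G\oplus H$ for any splice.

**Lemma 4.4.** *Suppose a grammar of size $s$ always randomizes. On summable configurations, taken up to isomorphism and flips, $\oplus$ is well defined, commutative, and associative. For summable $G,G',H$,*
$$G\to G'\quad\Longrightarrow\quad G\oplus H\to G'\oplus H.\tag{1}$$

*Proof.* Replay the applications leading from $G$ to $G'$. Before an application at $U$, use Lemma 4.3(i) to move the splice to an edge not contained in $U$. Such an edge exists because the current graph is connected and has more than $s$ nodes. The labeled subgraph induced on $U$ is then as in the original execution, so the rule applies. The result is a splice of $H$ into the next configuration. With Lemma 4.3(ii), this proves (1) and commutativity.

Applying (1) to the grammar consisting only of flips shows that $\oplus$ is well defined. Splicing two configurations into distinct edges of a third represents both bracketings of their sum, which gives associativity. ∎

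### D. Grammars That Always Randomize

Call a regularizing grammar *forgetful* if there is $\delta>0$ with the following property. For every large input there is a feasible degree $m$ such that at least a fraction $\delta$ of the connected $m$-regular graphs on its node set, with blank states, are outcomes.

This holds with $\delta=1$ if all states are eventually blank and the limiting distribution is a mixture of uniform distributions on connected regular graphs. Any finite temporary memory is allowed. It also holds if the limit is merely within total variation distance $1-\delta$ of such a mixture, since the mixture then gives the outcomes mass at least $\delta$.

Fix inputs $F_0,F_1$ of the same order $\nu>s$. A *blend* is a sum of an odd number of graphs, each a copy of $F_0$ or $F_1$. Its *share* is the fraction of these that are copies of $F_1$. Its order has the parity of $\nu$.

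**Theorem 4.5.** *Let a forgetful grammar always randomize. Suppose the outcomes of all large blends have degree at most some $M$. Then, for every $\varepsilon\in(0,1/2)$, there are arbitrarily large pairs of blends, with shares at most $\varepsilon$ and at least $1-\varepsilon$, that have a common outcome.*

*Proof.* Call $(x,y)$ *confused* if two blends of shares $x$ and $y$ lead to a common input $R$. The pair $(0,0)$ is confused, with $R=F_0$. Fix an odd integer $L\ge\varepsilon^{-2}$ and an integer $K>M/\delta$.

Let $(x,y)$ be confused, where $R$ has order $\sigma\nu$ with $\sigma$ odd. For a large odd $q$ and $1\le j\le K$, let $Y_j$ be the sum of
$$q(L^K-L^{K-j})\ \text{copies of }R\qquad\text{and}\qquad q\sigma L^{K-j}\ \text{copies of }F_1.$$
All $Y_j$ have order $q\sigma L^K\nu$, and we place them on one node set. Their average degrees do not depend on $q$, so they are large inputs when $q$ is large. By Lemma 4.4, $Y_j$ is reachable from blends of shares
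$$x+(1-x)L^{-j}\qquad\text{and}\qquad y+(1-y)L^{-j}.$$
In particular, its outcomes have degrees between $3$ and $M$.

For each $j$, the blank outcomes of $Y_j$ include a fraction $\delta$ of the connected regular graphs of some degree. If these sets were pairwise disjoint, each degree could serve at most $1/\delta$ indices, contradicting $K>M/\delta$. So some $Y_i$ and $Y_j$ with $i<j$ have a common blank outcome. That outcome is again an input. Hence
$$(x',y')=\big(x+(1-x)L^{-j},\ \ y+(1-y)L^{-i}\big)$$
is confused. While $y<1-\varepsilon$, we have
$$y'-y\ge\varepsilon L^{-i}\ge\varepsilon L^{-K},\qquad x'-x\le L^{-i-1}\le\frac{y'-y}{\varepsilon L}\le\varepsilon(y'-y).$$

Iterate from $(0,0)$. The first inequality shows that $y\ge1-\varepsilon$ after finitely many steps. Summing the second gives $x\le\varepsilon$. The last step supplies the common outcome, and its $q$ can be arbitrarily large. ∎

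For example, let $F_0$ be $4$-regular and let $F_1$ be $\Delta$-regular, with $\Delta>4$ even. Either the final degrees are unbounded, or Theorem 4.5 applies. In both cases, for every $\varepsilon>0$, arbitrarily large inputs with degrees in $\{4,\Delta\}$ have outcomes with
$$|m-k|\ge(\Delta-4)/2-\varepsilon.$$
Thus no finite width is possible on either parity. We can also describe exactly which windows are attainable.

**Theorem 4.6.** *Let $\alpha,\beta:(2,\infty)\to\mathbb R$ be continuous. The following are equivalent.*

1. *Some forgetful grammar that always randomizes guarantees $[\alpha(k),\beta(k)]$.*
2. *Some even integer $m^*\ge4$ lies in $[\alpha(k),\beta(k)]$ for every $k>2$.*

*Proof.* Assume 1, and fix $k_0,k_1>2$. Choose $F_0,F_1$ of the same odd order, with average degrees within $\varepsilon$ of $k_0,k_1$. The average degrees of blends lie in a compact subinterval of $(2,\infty)$, so Theorem 4.5 applies. The common outcome has odd order, and hence even degree.

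Let $\varepsilon\to0$. These degrees stay bounded, so one value recurs along a subsequence. By continuity, it lies in the windows at both $k_0$ and $k_1$.

Let $A(k)$ and $B(k)$ be the least and greatest even integers that are at least $4$ and lie in the window at $k$. We have shown that they exist and that $A(k_0)\le B(k_1)$ for all $k_0,k_1$. So $m^*=\min_kB(k)$ satisfies 2.

Conversely, take the memoryless grammar consisting of all flips and all rules on at most five nodes whose left side has a node of degree other than $m^*$. Let $n>m^*+1$.

A regular graph of another degree can be made non-regular by adding or deleting one edge within a connected triple. By Lemma 3.1, a non-regular graph can acquire a hub. Edges between the neighbors of the hub can then be added or deleted until there are $m^*n/2$ edges. Fact 1 now gives an $m^*$-regular graph. On such graphs only flips apply. By Fact 2, the outcomes are exactly the connected $m^*$-regular graphs. ∎

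Splicing also shows that additional memory cannot narrow the window of $\Phi^*$, as long as regular graphs keep their degree [1, Lemma 4.11].

**Corollary 4.7.** *Suppose a regularizing grammar always randomizes, and $m$-regular configurations lead only to $m$-regular configurations. Then any width it has on even orders is at least $2$.*

*Proof.* A large input $G$ of odd order has an outcome $R$ of even degree. By Lemma 4.4, $G\oplus G\to R\oplus R$. So $G\oplus G$, which has even order and the same average degree as $G$, has an outcome of even degree. Thus $[k+\alpha,k+\alpha+W]$ contains an even integer for a dense set of $k\in[3,5]$. This forces $W\ge2$. ∎

## V. A Memoryless Grammar of Nearly Optimal Width

For each integer $\ell\ge3$, we construct a memoryless grammar $\Psi_\ell$. The agents build a small structure, called a gate, and count the nodes and edges by passing them through it. If the computed average degree is not an integer, they add one edge and destroy the gate. Flips that touch a gate are suspended.

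### A. Gates

A node is *light* if its degree is at most three, and *heavy* otherwise. A *gate* is a component of the subgraph induced by the light nodes that is a path $p_0,\dots,p_6$ whose degrees in the whole graph are
$$1,3,3,3,3,3,2.$$
For $1\le i\le6$, the node $p_i$ has exactly one neighbor $u_i$ off the path. This neighbor is heavy and is called a *port*. Distinct gates have disjoint paths. A node is *free* if it lies on the path of no gate.

To *dissolve* a gate, replace its six path edges by the star $p_0p_1,\dots,p_0p_6$. Then $p_0$ is heavy, each other $p_i$ has two neighbors, both heavy, and all other nodes are unaffected. So dissolving removes this gate, preserves the others, and creates none.

The degrees of three ports serve as counters:
$$a=d_{u_3}-4,\qquad b=d_{u_4}-4,\qquad c=d_{u_5}-4.$$
The pair $(a,b)$ encodes the integer
$$t(a,b)=\binom{a+b+1}{2}+\begin{cases}a&\text{if }a+b\text{ is even},\\ b&\text{if }a+b\text{ is odd}.\end{cases}$$
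This is the zigzag enumeration of pairs of nonnegative integers. Passing to the next pair either transfers one unit between the coordinates or increases one coordinate by one. The *readings* of the gate are
$$\hat n=\ell+28+2a+2b+c,\qquad \hat e=\hat n-1+t(a,b).\tag{2}$$

### B. Rules

To *pass a leaf* from $u$ to $u'$ is to replace its edge to $u$ by an edge to $u'$. There are seven basic moves. Moves 4–6 are performed by a gate with six distinct ports. The other nodes they name must be free, distinct, and different from those ports.

1. **Flip** four free nodes.
2. **Shuffle** a set of free nodes.
3. **Open.** Take a node $u_1$ of degree at least $\ell+27$, a free non-leaf neighbor of it, and $\ell+24$ leaves adjacent to it. Rearrange these leaves into a tree hanging from $u_1$. The tree consists of a gate with ports $u_1,\dots,u_6$, three leaves at each of $u_2,\dots,u_5$, and $\ell$ leaves at $u_6$.
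4. **Count a node.** Pass a leaf from $u_1$ to $u_5$.
5. **Count an edge.** Delete an edge between two neighbors of $u_1$, and join two nonadjacent neighbors of $u_2$. Also advance $(a,b)$ to the next pair. If $a+b$ is unchanged, do so by passing a leaf between $u_3$ and $u_4$. Otherwise, pass one leaf from $u_1$ to the counter that grows and another from $u_1$ to $u_2$.
6. **Close.** This requires that $2\hat e/\hat n$ is not an integer. It also requires that the neighbors of $u_1$ off the path are exactly three leaves, and those of $u_6$ are exactly $\ell$ leaves. Join two leaves of $u_1$, and dissolve the gate.
7. **Abort.** Dissolve any gate.

A *step* of $\Psi_\ell$ is a basic move followed by a *cleanup*. The cleanup dissolves every gate that the move has brought into existence, except the one deliberately built by Open. Closing adds one edge. Everything else preserves the number of edges.

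The *support* of a move consists of the nodes it names, including the path and ports in moves 4–6. The support of a dissolution is the path. Every support is connected before and after its operation, and contains at least two non-leaves beforehand.

**Lemma 5.1.** *The steps of $\Psi_\ell$ form a memoryless grammar of size at most $\ell+c_0$, where $c_0$ is an absolute constant.*

*Proof.* Let $U$ be the support of a basic move. Then $|U|\le\ell+26$, and at most $19$ nodes of $U$ have neighbors outside $U$. Call a node of $U$ *low* if it is light before or after the move.

Form $U^+$ by adding to $U$ all paths of length at most $8$ that start at a low node, continue outside $U$, and have light interior nodes. The move changes neither the edges of these paths nor the degrees outside $U$. A low node has at most three neighbors outside $U$, so
$$|U^+|\le\ell+26+19\cdot3(2^8-1).$$

Consider a gate, before or after the move, whose path meets $U$ or which has a low node as a port. Its path and ports lie in $U^+$. Every newly created gate is of this kind. Indeed, if its path avoids $U$, then the edges at that path have not changed, so one of its ports must have been light before.

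The labeled graph $G[U^+]$ therefore determines which nodes of $U$ are free, whether the move is permitted, and what the cleanup does. Its degree labels also certify that no path in the definition of $U^+$ is missing. Hence the same step is valid wherever this labeled graph occurs. Finally, $G[U^+]$ is connected before and after the step. ∎

### C. Analysis

Fix an execution with $n>2\ell+2$. Because of the cleanup, each gate seen between steps is either *original*, meaning that it has existed since time zero, or *opened* by move 3. A gate that disappears and is later rebuilt counts as a new gate.

The *chambers* of a gate $\Gamma$ are the components left when its path is deleted. Consider a basic move or dissolution that $\Gamma$ survives. Call it *foreign* unless it is a counting move of $\Gamma$. The support of a foreign operation avoids the path of $\Gamma$ and is connected before and after. Therefore, a foreign operation takes place inside one chamber and preserves the node set of every chamber.

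**Lemma 5.2.** *When an opened gate closes, (i) no older gate exists, and (ii) its readings equal the numbers of nodes and edges just before the closing.*

*Proof.* When $\Gamma$ is opened, it has six chambers $C_1,\dots,C_6$, with $u_i\in C_i$. Its counting moves pass free leaves between ports, delete an edge of a triangle in $C_1$, and insert an edge in $C_2$. So the six chambers stay connected and distinct.

The path of an older gate starts in $C_1$. Its nodes are not free, so they stay in $C_1$ while that gate exists. When $\Gamma$ closes, $C_1$ has only four nodes. This proves (i).

The chambers $C_3,\dots,C_6$ start as stars centered at their ports, and the counting moves keep them so. No foreign operation fits in such a chamber, since it has only one non-leaf. Hence their orders are $4+a$, $4+b$, $4+c$, and $\ell+1$.

The counting moves also maintain
$$|C_2|=4+a+b,\qquad |E(C_2)|-|C_2|+1=t(a,b).$$
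The only foreign operation that could disturb these equations is a closing inside $C_2$. By (i), no younger gate closes while $\Gamma$ exists. Older gates lie in $C_1$. So the equations hold throughout.

When $\Gamma$ closes, $C_1$ is a star on four nodes. Adding the orders of the chambers and the path gives $n=\hat n$. Every cycle lies in $C_2$, so $|E|=n-1+t(a,b)=\hat e$. ∎

Original gates may have false readings. The leaves at $u_6$ limit their effect.

**Lemma 5.3.** *At most $n/(\ell+1)$ original gates ever close.*

*Proof.* Suppose an original gate closes. Let $S$ consist of $u_6$ and its $\ell$ leaves at that moment. Then $S$ is a chamber containing no other port.

Go backward through the execution. Foreign operations preserve the node sets of chambers. After a counting move, the ends of every changed edge lie in the chambers of $u_1,\dots,u_5$, so no edge at $S$ was changed. Hence $S$ was a chamber at time zero. In the initial graph, it is therefore a connected set of $\ell+1$ nodes whose only outgoing edge is $u_6p_6$.

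Let $S$ and $S'$ come from different original gates. They are distinct, since the outgoing edge identifies the gate. Suppose they intersect. They have equal size, so each meets both the other and its complement. By connectedness, each contains both ends of the outgoing edge of the other. Then no edge leaves $S\cup S'$, contradicting $n>2\ell+2$. So these sets are pairwise disjoint. ∎

**Corollary 5.4.** *Let $m^+$ be the least multiple of $\rho$ that is at least $k+2/(\ell+1)$. The average degree stays in $[k,m^+]$.*

*Proof.* The number of edges never decreases. Until an opened gate first closes, at most $n/(\ell+1)$ edges are added, by Lemma 5.3. From then on no original gate exists, by Lemma 5.2(i). By Lemma 5.2(ii), an opened gate adds its one edge only when the average degree is not an integer. So the number of edges cannot pass the integer $m^+n/2$. ∎

It remains to show that the process cannot get stuck.

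**Lemma 5.5.** *Let an input satisfy $n\ge\max\{2\ell+60,\ 36(k+2)\}$. Every graph reachable from it leads to a regular graph.*

*Proof.* Take a reachable non-regular graph and abort all its gates. It remains non-regular. Apply Lemma 3.1 repeatedly. The average degree exceeds two, so the node whose degree is raised is heavy afterward, and the cleanup leaves its degree unchanged. Thus the maximum degree increases at each step, and no gate survives a step. We reach a graph with a hub $u$.

A gate needs a leaf with a light neighbor, so a graph with a hub has no gate. Let $t=|E|-n+1$ be the number of edges not incident to $u$. Any such edge can be moved to any nonadjacent pair by a shuffle on $u$ and the endpoints involved. Hence these $t$ edges can be arranged arbitrarily. There are two cases.

1) *The average degree is an integer.* It is at least three, so $t\ge n/2$. Arrange the $t$ edges to cover all nodes other than $u$. There are now no leaves. Balancing moves never lower the minimum degree, so they create no gates and are all permitted shuffles. Fact 1 gives a regular graph.

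2) *The average degree is not an integer.* Corollary 5.4 gives $2t\le(k+2)n$, so the assumption on $n$ implies
$$n\ge\ell+30+3\sqrt{2t}.$$
Place the $t$ edges on at most $\sqrt{2t}+2$ nodes. Then $u$ has a non-leaf neighbor and at least $\ell+27+2\sqrt{2t}$ leaves. Open a gate with $u_1=u$, and count all $t$ edges.

Counting takes $2(a+b)\le2\sqrt{2t}$ leaves from $u_1$, so at least three always remain. There is always room for the next edge, because $u_2$ has $a+b+3$ free neighbors and $t(a,b)<\binom{a+b+3}{2}$. Every leaf other than $p_0$ has a heavy neighbor throughout, so no other gate arises.

All free neighbors of $u_1$ are now leaves. Count nodes until three remain. The readings (2) are then correct, by the count in Lemma 5.2, so the gate can close. This adds one edge.

By Corollary 5.4, case 2 can be repeated only finitely often. ∎

**Theorem 5.6.** *Let an input satisfy $n\ge\max\{2\ell+60,\ 36(k+2)\}$. Under any implementation of $\Psi_\ell$, the graph almost surely becomes and remains $m$-regular for some $m$ with*
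$$k\le m<k+\rho+\frac{2}{\ell+1}.$$
*If every permitted basic move fires at rate one, then, conditionally on $m$, the limiting distribution is uniform on the connected $m$-regular graphs.*

*Proof.* A regular graph of degree at least three has no leaves and no unequal degrees. So its permitted moves are exactly the flips. Lemma 5.5 and Corollary 5.4 give the first statement. Each flip and its inverse have the same rate, so the chain on connected $m$-regular graphs is symmetric. It is irreducible by Fact 2, and its limit is therefore uniform. ∎

Taking $\ell=s-c_0$ and using Theorem 4.1 gives the optimal width.

**Corollary 5.7.** *For $s\ge c_0+3$ and either parity, the infimum $W(s)$ of the widths of memoryless grammars of size $s$ satisfies*
$$\rho+\frac2s\ \le\ W(s)\ \le\ \rho+\frac{2}{s-c_0+1}.$$

Only the original gates cause the excess over $\rho$, and one temporary bit suffices to recognize them.

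**Corollary 5.8.** *There is a grammar of constant size with $\Sigma=\{0,1\}$ such that, for every input with $n\ge36(k+2)$, the outcomes are exactly the blank connected $m$-regular graphs, where $m$ is the least integer with $m\ge k$ and $mn$ even. With unit rates, the limit is uniform.*

*Proof.* Let $0$ be the blank state, and modify $\Psi_3$ as follows. Opening sets the state of $p_0$ to $1$, closing requires that state to be $1$, and any node may reset its state to $0$ at any time. The other moves ignore states.

The node $p_0$ of an original gate is not free, so it stays blank while that gate exists. Hence no original gate closes, and Corollary 5.4 holds with $m$ in place of $m^+$. The executions in Lemma 5.5 remain available. On a regular graph, only flips and resets apply, so the proof of Theorem 5.6 completes the argument. ∎

## VI. Conclusions

We studied the memory that agents need to form a random regular graph of about their initial density, using rules of bounded size. If flips are always enabled, then the permanent bit of [1] cannot be replaced by any finite temporary memory. A grammar that forgets can guarantee only the continuous windows that a fixed target degree already satisfies. If flips may be suspended, then memoryless rules on $s$ agents attain width $\rho+2/s+O(s^{-2})$, and this is optimal up to the last term.

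Apart from Theorem 4.2, our lower bounds concern almost sure guarantees, as in [1], and do not estimate the probability of failure. It remains open whether a memoryless grammar that always randomizes can attain a finite width with high probability. The grammar $\Psi_\ell$ also builds a hub and has a large constant $c_0$. We do not know whether its width can be attained while keeping bounded initial degrees bounded.
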